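# Development Times and the Depth of Forecasting in Dynamic Resource Allocation for Military Countermeasures

Claude

*Autonomous unpublished manuscript*

A defender in an arms race must fund countermeasures before it knows which weapons it will meet. This paper studies that decision for an arbitrary exogenous stochastic threat, deterministic development times, and budgets that bind in every scenario. Suppose that unspent funds carry over and that damage rates are combined by a monotone norm. We show that the difficulty is then governed by the number $L$ of distinct development times, rather than by the number of periods. A rolling-horizon policy attains expected damage at most $(1+\varepsilon)\mathrm{OPT}+\delta$, where OPT is the fully adaptive optimum and undefended damage is scaled to be at most 1. The policy exceeds the budgets by a factor $O(L\varepsilon^{-1}\log^3N)$ and runs in time $N^{O(L)}$, where $N$ is the problem size plus $1/\delta$. It uses forecasts of future forecasts, nested $L$ deep. This depth is necessary: for additive damage and fixed $r<L$, the best worst-case budget factor at depth $r$ is $\delta^{-1/r}$, up to logarithmic factors. When damage rates are uncertain, simulation-based policies with a polylogarithmic factor also need $N^{\Omega(L)}$ samples for each fixed $L\ge2$.

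*Subject classifications:* arms race; multistage stochastic optimization; rolling horizon; lead times.

## 1. Introduction

Golany et al. (2012) model an arms race in which an attacker, Red ($R$), fields weapons and a defender, Blue ($B$), develops countermeasures (CMs). Subject to global and temporal budgets, $B$ selects CMs, development intensities, and starting times so as to minimize cumulative damage. Their models assume that $B$ knows the threat in advance. They close by proposing multistage models with recourse, under rolling and folding horizons, in which $B$ revises its plans as data arrive.

Recourse raises a difficulty that the deterministic model does not have. A slow CM is worth starting today if it handles a threat that faster CMs will miss. Whether they will miss it depends on what $B$ will know when they have to be started. A forecast of the threat is therefore not enough, and $B$ also needs a forecast of its own future forecasts. Call the former a forecast of order 1, the latter a forecast of order 2, and so on. Dynamic programming adds one such level for every period of the horizon. This paper determines how many levels are needed.

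We consider a threat with arbitrary dependence over time, which does not react to $B$'s actions. Development times are deterministic and take $L$ distinct values. The CMs may be *inconsistent*, meaning that different weapons rank them differently. Even the deterministic problem then contains set cover. We therefore measure a policy by the factor by which it must exceed the budgets in order to attain expected damage $(1+\varepsilon)\mathrm{OPT}+\delta$. The contribution has three parts.

(a) *Order $L$ suffices.* Suppose that unspent funds carry over and that damage rates are combined by a monotone norm, such as the sum or the maximum. A policy of order $L$ has budget factor $O(L\varepsilon^{-1}\log^3N)$. It looks ahead only as far as the longest development time. For fixed $L$ it runs in polynomial time, whatever the number of periods (Theorem 1).

(b) *No lower order suffices.* For additive damage and fixed $r<L$, the best worst-case factor of a policy of order $r$ is $\delta^{-1/r}$, up to logarithmic factors (Theorems 2 and 3). Thus the dependence on $1/\delta$ falls from polynomial to polylogarithmic exactly at $r=L$. Re-solving a deterministic or two-stage model of the threat in every period is a policy of order 1. It may need a factor $\Omega(1/\delta)$ even with two development times.

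(c) *The remaining costs cannot be removed.* When damage rates are uncertain, the exponent of the running time must grow linearly with $L$ (Theorem 4). A rolling horizon also forces a product of two logarithms in the budget factor (Proposition 1).

Multistage covering problems with a general distribution have been approximated in time that is polynomial for a fixed number of stages; see Swamy and Shmoys (2012) and Byrka and Srinivasan (2018). Cetin et al. (2025) and Zhang and Jaillet (2025) handle many stages by evaluating gradient iterations recursively along simulated paths. Over $T$ periods they obtain error $\epsilon T$, at a cost exponential in a power of $1/\epsilon$. We also simulate recursively, but the recursion in (a) is over development times, so its depth does not depend on the accuracy. Siddig et al. (2021) bound the loss from a rolling horizon under discounting, which we do not assume. Levi et al. (2007) give constant-factor policies for inventory problems with dependent demands and a single lead time. To our knowledge, the role of the number of distinct lead times has not been identified before.

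Several of our tools are borrowed. The updates in §3 come from online covering (Alon et al. 2009, Buchbinder and Naor 2009) and online mixed packing and covering (Azar et al. 2013), where purchases take effect at once. Iterated forecasts are the adapted distributions of Hoover and Keisler (1984). The policy of §4.1 combines rollouts (Bertsekas et al. 1997) with exponential penalties and phases as in Young (2001). Trade-offs with exponent about $1/r$ are known for $r$ passes over a stream (Chakrabarti and Wirth 2016) and for $r$ rounds of probing (Agarwal et al. 2019). Those results limit passes or decision rounds, whereas our policies act in every period and are limited in what they forecast. The recursion behind Theorem 4 is in the spirit of recursive Fourier sampling (Bernstein and Vazirani 1997).

The model is stated in §2. The rolling-horizon policy is developed in §3, and forecasts of lower order are treated in §4. Section 5 gives the limits described in (c), and §6 lists open questions.

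## 2. Problem Formulation

### 2.1. Threats, Projects, and Budgets

There are $T$ periods and $n$ *programs*. A program $j$ is a CM together with an intensity, and it has an integer development time $\ell(j)\in[0,T)$. The distinct development times are $\ell_1<\dots<\ell_L$. *Class* $i$ is the set $U_i=\{j:\ell(j)=\ell_i\}$, so class 1 is the fastest. A *project* $(j,\tau)$ starts program $j$ in period $\tau$ and makes it operational from period $\tau+\ell(j)$ onward. Unlike Golany et al. (2012), we allow a CM to be started under more than one intensity, with each project paid in full.

The *threat* is $\theta=(\theta_1,\dots,\theta_T)$. For each weapon $w=1,\dots,W$, the array $\theta_u$ lists the undefended damage rate $d_0^w\ge0$ in period $u$ and the rates $d_j^w\ge0$ under each program. A weapon that is not fielded has $d_0^w=0$. Given a set $S$ of projects, let $S_u$ be the set of programs operational in period $u$. Only the best of them counts against each weapon, so the damage in period $u$ is

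$$f_u(S,\theta)=D\Big(\big(\min\{d_0^w,\ \min_{j\in S_u}d_j^w\}\big)_{w=1}^W\Big).$$

We assume that

$$D(z)=\max_{\gamma\in\Gamma}\gamma\cdot z\quad\text{for a compact set }\Gamma\subseteq\mathbb R_+^W, \tag{1}$$

and that a maximizer can be found in polynomial time. Every monotone norm has the form (1) on $\mathbb R_+^W$. Damage is *additive* if $D$ is the sum. Total damage is $f=\sum_uf_u$, scaled so that $f(\emptyset,\theta)\le1$ always.

There are $H$ budgets. Project $(j,\tau)$ consumes a known fraction $a_{hj\tau}\ge0$ of budget $h$, and we write $a_h(S)=\sum_{(j,\tau)\in S}a_{hj\tau}$. A project is *admissible* if all its fractions are at most 1. The budgets *carry over* if

$$a_{hj\tau}\text{ is nonincreasing in }\tau\text{ for all }h,j. \tag{2}$$

The global budget and the relaxed cash flow constraints of Golany et al. (2012, §3.3) satisfy (2). Their strict cash flow constraints in general do not.

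In period $t$, $B$ observes a signal $\xi_t$ and then starts projects. The sequence $\xi_{\le t}$ is the *history*. The joint law of $(\xi,\theta)$ does not depend on $B$'s actions. It is arbitrary, except that we take its support to be finite; no bound depends on the size of the support.

A *policy* selects the projects of each period from the history and independent random coins. It has *budget factor* $\lambda$ if its final set $S$ always satisfies $a_h(S)\le\lambda$ for all $h$. Let OPT be the least expected damage of a policy with factor 1. We fix a deterministic optimal policy and denote its random set of projects by $S^*$. It uses only admissible projects, and we may assume that it starts each program at most once.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $N=n+T+W+H+1/\delta$.

### 2.2. Horizons and Forecasts

A *simulator* receives a history $\xi_{\le t}$ and a period $u\ge t$. It returns an independent sample of $(\xi_{\le u},\theta_1,\dots,\theta_u)$, conditional on that history. A policy has a *rolling horizon* if its only access to the law is the simulator and all calls made in real period $t$ have $u\le t+\ell_L$. Under a *folding horizon*, calls may extend to $T$. Running time counts arithmetic operations and simulator calls.

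Let $\Pi_t^0$ be a constant. The *forecast of order $r$* in period $t$ is

$$\Pi_t^r=\text{the conditional law of }(\theta,\Pi_1^{r-1},\dots,\Pi_T^{r-1})\text{ given }\xi_{\le t}. \tag{3}$$

Because $\Pi_t^{r-1}$ is known in period $t$, it is a function of $\Pi_t^r$. A policy has *order $r$* if its decisions in each period $t$ can be generated from $\Pi_1^r,\dots,\Pi_t^r$ and independent coins. Such a policy may know the whole model and use unlimited computation.

A randomized procedure has *level $i\ge1$* if it uses its history only to call the simulator, reads only the threat part of each answer, and passes simulated histories only to procedures of lower level.

**LEMMA 1.** *A policy that consults the history only through procedures of level at most $r$ has order $r$.*

**PROOF.** We show by induction that, given its other inputs, the output law of a level-$i$ procedure in period $t$ depends on the history only through $\Pi_t^i$. The output law of a lower-level procedure run in simulated period $t'$ depends on the simulated history only through $\Pi_{t'}^{i-1}$. The law of everything that the level-$i$ procedure sees is therefore determined by the conditional law in (3). □

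## 3. Rolling Horizon

In this section the budgets carry over. Each class keeps fractional investments in its programs and its own prices for the budgets. In period $t$, class $i$ invests against the damage of period $t+\ell_i$, after simulating what the faster classes will do about it.

### 3.1. Fractional Protection

Fix an array $\theta_u$ and a vector $x\in\mathbb R_+^n$. Let $z_w$ be the smaller of $d_0^w$ and the least $z$ for which $\sum_{j:\,d_j^w\le z}x_j\ge1$. If there is no such $z$, let $z_w=d_0^w$. Choose a maximizer $\gamma$ of (1) at $(z_w)_w$ by a fixed rule, and put

$$F(x,\theta_u)=\sum_w\gamma_wz_w,\qquad g_j(x,\theta_u)=\sum_w\gamma_w(z_w-d_j^w)_+.$$

The *fractional damage* $F$ is nonincreasing in $x$ and lies in $[0,1]$.

**LEMMA 2.** *We have $0\le g_j\le F$, and $g_j=0$ whenever $x_j\ge1$. Moreover, for every set $S$ of projects,*

$$F\le f_u(S,\theta)+\sum_{j\in S_u}g_j, \tag{4}$$

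$$\sum_j(x_j+1/n)\,g_j\le2F. \tag{5}$$

**PROOF.** The first claim follows from $(z_w-d_j^w)_+\le z_w$. If $x_j\ge1$, then $z_w\le d_j^w$ for every $w$, so $g_j=0$.

Let $z'_w$ be the damage rate of weapon $w$ under $S_u$. Since $z_w\le d_0^w$, we have $z_w-z'_w\le\sum_{j\in S_u}(z_w-d_j^w)_+$. Multiplying by $\gamma_w$, summing, and using $\gamma\cdot z'\le D(z')$ gives (4).

By the definition of $z_w$, the programs with $d_j^w<z_w$ have total investment below 1. Hence $\sum_jx_jg_j\le F$. Adding $\sum_jg_j/n\le F$ gives (5). □

### 3.2. The Policy

Add an artificial budget $h=0$ with $a_{0j\tau}=1/n$. The optimal policy respects it. Set

$$\Lambda=\log_2(2n+2),\qquad\eta=\frac{\varepsilon}{4\Lambda},\qquad\bar p=\frac{\delta}{4\Lambda L(H+1)},\qquad K=\lceil n/\bar p\rceil.$$

There are $TK$ *rounds*, and round $q$ has *target period* $u(q)=\lceil q/K\rceil$. The state of class $i$ consists of investments $x_j$ for $j\in U_i$, initially 0, and prices $p_h^i$ for $h=0,\dots,H$, initially $\bar p$. Class $i$ executes round $q$ in period $u(q)-\ell_i$. If that number is below 1, the round leaves its state unchanged. Within a period, faster classes act first, and each class executes its rounds in order.

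Let $x(q)$ collect the investments of all classes after round $q$. Note that the components of $x(q)$ are determined in different periods. Class $i$ executes round $q$, with target $u$ and in period $t=u-\ell_i$, as follows.

1. *Simulate.* Call the simulator from the current history to period $u$, and let $\hat\theta_u$ be the sampled threat. Along the simulated periods, run copies of classes $1,\dots,i-1$ from their current states through round $q-1$. Let $\hat x$ consist of their simulated investments and the actual components of $x(q-1)$ for classes $i,\dots,L$. Put $\hat g_j=g_j(\hat x,\hat\theta_u)/K$.

2. *Invest.* For each $j\in U_i$ with $(j,t)$ admissible, increase $x_j$ by
$$\Delta_j=\Big(x_j+\frac1n\Big)\frac{\hat g_j}{\pi_j},\qquad\text{where }\pi_j=\sum_{h=0}^Hp_h^i\,a_{hjt}. \tag{6}$$
For the other $j\in U_i$, put $\Delta_j=0$.

3. *Reprice.* Multiply each $p_h^i$ by $1+\eta\sum_{j\in U_i}a_{hjt}\Delta_j$.

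The copies in Step 1 follow the same three steps, treating the simulated history as their own. The next lemma explains why this recursion stops after $L$ levels and still predicts the faster classes without bias.

**LEMMA 3.** *A round of class $i$ is a well-defined procedure of level $i$. Let $\mathcal G$ consist of the real history and all real states computed before class $i$ executes round $q$. Given $\mathcal G$, the pair $(\hat x,\hat\theta_u)$ has the same law as $(x(q-1),\theta_u)$.*

**PROOF.** A round with index $q'$ reads only states produced by rounds of smaller index. For its own class and slower classes this is explicit in Step 1. The rounds that faster classes have already executed have earlier targets, and hence smaller indices.

When class $i$ executes round $q$, every class $i'\ge i$ has completed all rounds below $q$. The outstanding rounds below $q$ therefore belong to faster classes. They depend only on states in $\mathcal G$, on each other in chronological order, on signals through period $u$, and on fresh randomness. In particular, no future decision of a class $i'\ge i$ affects them. So Step 1 can be carried out, and it invokes only faster classes.

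Given the history, the randomness used so far is independent of the real threat and future signals. Step 1 thus applies the real recursion to inputs with the correct conditional law. □

It remains to turn investments into projects. Let $y_{jt}$ be the total increase of $x_j$ in real period $t$, and set

$$\sigma=\ln\frac{4TW}{\delta},\qquad Y=\frac L\eta\log_2\Big(1+\frac{2\eta T}{\bar p}\Big),\qquad\lambda=2\sigma Y+\ln\frac{4H}{\delta}. \tag{7}$$

In period $t$, the policy selects each project $(j,t)$ independently with probability $\min\{1,\sigma y_{jt}\}$. It starts a selected project unless some $a_h$ with $h\ge1$ would then exceed $\lambda$. These selections have no effect on the states.

### 3.3. Damage and Expenditure

Let $F_q=F(x(q-1),\theta_{u(q)})/K$ and $G_{qj}=g_j(x(q-1),\theta_{u(q)})/K$. Let $\hat g_{qj}$ be the estimate used in the real execution of round $q$ by the class of $j$. Put $\bar F=\mathbb E\sum_qF_q$.

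**LEMMA 4.** *In every run, $\sum_{j,t}a_{hjt}y_{jt}\le Y$ for each $h$. Moreover, $\bar F\le(1+\varepsilon)\mathrm{OPT}+\delta/2$.*

**PROOF.** By (6), a round of class $i$ increases $\sum_hp_h^i$ by

$$\eta\sum_{j\in U_i}\pi_j\Delta_j\le\eta\sum_{j\in U_i}\big(x_j(q-1)+1/n\big)\hat g_{qj}. \tag{8}$$

Applying (5) at $\hat x$ bounds this by $2\eta/K$. Each price therefore stays below $\bar p+2\eta T$, and its relative increase in one round is at most $2\eta/(K\bar p)\le1$. Since $1+b\ge2^b$ on $[0,1]$, the final price satisfies

$$\log_2(p_h^i/\bar p)\ge\eta\sum_{j\in U_i}\sum_ta_{hjt}y_{jt}.$$

Summing over the classes proves the first claim.

From now on $p_h^i$ denotes a final price, and $P=\mathbb E\sum_{i,h}p_h^i$. The coefficients of $\hat g_{qj}$ in (8) are known before the round. By Lemma 3, we may replace $\hat g_{qj}$ by $G_{qj}$ when taking expectations. Summing over classes and rounds and applying (5) at $x(q-1)$ yields

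$$P\le L(H+1)\bar p+2\eta\bar F. \tag{9}$$

Next consider one program $j\in U_i$. A round in which it is admissible multiplies $x_j+1/n$ by $1+\hat g_{qj}/\pi_j$. The artificial budget ensures $\pi_j\ge\bar p/n\ge1/K$, so this factor is at most 2. The factor equals 1 once $x_j\ge1$. Thus $x_j+1/n$ grows from $1/n$ to at most $2+2/n$, and the ratios $\hat g_{qj}/\pi_j$ over these rounds sum to at most $\Lambda$.

Suppose that $(j,\tau)\in S^*$. By (2), $j$ is admissible in every period $t\ge\tau$. Prices only rise, so in those periods $\pi_j\le\sum_hp_h^ia_{hj\tau}$. Since $j\in S_u^*$ exactly when $u-\ell_i\ge\tau$,

$$\sum_{q:\ j\in S^*_{u(q)}}\hat g_{qj}\le\Lambda\sum_hp_h^i\,a_{hj\tau}.$$

Summing over $S^*$ and using $a_h(S^*)\le1$ gives, in every run,

$$\sum_q\ \sum_{j\in S^*_{u(q)}}\hat g_{qj}\le\Lambda\sum_{i,h}p_h^i. \tag{10}$$

The optimal policy faces the same development times as ours. The event $j\in S^*_{u(q)}$ is therefore determined by the history in period $u(q)-\ell(j)$, which is when $\hat g_{qj}$ is sampled. Lemma 3 again lets us replace $\hat g_{qj}$ by $G_{qj}$ in the expectation of (10). Combining this with (4) and (9),

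$$\bar F\le\mathrm{OPT}+\Lambda P\le\mathrm{OPT}+\frac\delta4+\frac\varepsilon2\bar F.$$

The second claim follows from $1/(1-\varepsilon/2)\le1+\varepsilon\le2$. □

Random selection preserves these bounds at the cost of one logarithm. Formally,

**THEOREM 1.** *Suppose that $D$ has the form (1) and that the budgets carry over. For every law of $(\xi,\theta)$, the policy of §3.2 has a rolling horizon, has order $L$, and has expected damage at most $(1+\varepsilon)\mathrm{OPT}+\delta$. Its budget factor is*

$$O\Big(\frac L\varepsilon\,\log(2n)\,\log\frac{TW}\delta\,\log\frac{TLH}\delta\Big).$$

*It makes at most $K(\ell_LK+2)^{L-1}$ simulator calls per period and runs in time $N^{O(L)}$.*

**PROOF.** Nested calls never pass the target of the round that initiates them, so the horizon is rolling. Lemmas 1 and 3 give the order. The factor $\lambda$ of (7) is enforced by construction, and it has the stated size because $2\eta T/\bar p=2\varepsilon TL(H+1)/\delta$.

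Condition on the threat and all states. The selections remain independent. Consider a period $u$ and a weapon $w$ for which $z_w<d_0^w$ at $x(uK)$. The projects $(j,t)$ with $d_j^w\le z_w$ and $t\le u-\ell(j)$ have $\sum y_{jt}\ge1$. The probability that none is selected is at most $e^{-\sigma}$. A union bound shows that this happens for some $(u,w)$ with probability at most $\delta/4$.

Let $S$ be the selected set. All its projects are admissible, so Lemma 4 gives $\mathbb Ee^{a_h(S)}\le e^{(e-1)\sigma Y}$. By Markov's inequality, some $a_h(S)$ with $h\ge1$ exceeds $\lambda$ with probability at most $\delta/4$.

Outside these two events all selected projects are started, and

$$f_u(S,\theta)\le F(x(uK),\theta_u)\le\sum_{q:\,u(q)=u}F_q\quad\text{for every }u.$$

Damage never exceeds 1, so its expectation is at most $\bar F+\delta/2$. Lemma 4 now gives the damage bound.

Finally, let $Q_i$ bound the total number of calls made by one round of each of classes $1,\dots,i$. A round of class $i$ makes one call and simulates at most $\ell_LK$ rounds of each faster class. We may thus take $Q_1=1$ and $Q_i=1+(\ell_LK+1)Q_{i-1}$, so $Q_L\le(\ell_LK+2)^{L-1}$. Each class has at most $K$ rounds per period, and the work per call is polynomial in $N$. □

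## 4. Forecasts of Lower Order

We now determine what $B$ can achieve with forecasts of order $r<L$.

### 4.1. A Folding-Horizon Policy

Here damage is additive and the budgets are arbitrary. For $e\notin S$, write $\partial_ef(S)=f(S\cup\{e\})-f(S)$, suppressing $\theta$. A program lowers a minimum of damage rates by less when more programs are present. Hence $f$ is nonincreasing and *supermodular*, that is, $\partial_ef(S)$ is nondecreasing in $S$.

Assume first that $r\le\lceil\log_2(1/\delta)\rceil$, and set

$$c=\tfrac12(\delta/4)^{1/r},\qquad M=8Hc^{1-r}/\delta,\qquad\lambda=\frac{\ln M}{\ln(1+c)}.$$

Let $\varphi(y)=(1+c)^y$ for $y\le\lambda$, and continue $\varphi$ along its tangent beyond $\lambda$. It is convex, and $\varphi(y+a)\le(1+ca)\varphi(y)$ for $a\in[0,1]$. Define the supermodular functions

$$\Phi(S)=\sum_{h=1}^H\varphi(a_h(S)),\qquad\Psi_i(S)=f(S)+\frac{c^{i-1}}H\Phi(S).$$

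The policy has $r$ *layers*, which build sets $\emptyset=S^0\subseteq S^1\subseteq\dots\subseteq S^r$ over the horizon. In each period the layers act in increasing order, and no layer consults a higher one. Layer $i$ tests, in a fixed order, every admissible project $e$ of that period that is not in $S^{i-1}$. Let $E_e$ be the set of projects that it added before this test, and put

$$X_e=\partial_e\Psi_i(S^{i-1}\cup E_e).$$

Here $S^{i-1}$ is the final set, including future decisions. The layer estimates the conditional mean of $X_e$ by simulating the threat and layers $1,\dots,i-1$ to the end of the horizon. It averages $J=\lceil(12nTM/\delta)^2\rceil$ independent runs and adds $e$ if the average is negative. Projects are started as they enter $S^r$, except those that would raise some $a_h$ above $\lambda$.

**THEOREM 2.** *For additive damage, arbitrary budgets, and every $r\ge1$, there is a folding-horizon policy of order $r$ with expected damage at most $\mathrm{OPT}+\delta$ and budget factor $O(\delta^{-1/r}\log(H/\delta))$. It runs in time $N^{O(r)}$.*

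**PROOF.** For larger $r$, use $\lceil\log_2(1/\delta)\rceil$ layers. Then $M$ is polynomial in $H/\delta$, and $1/c=O(\delta^{-1/r})$, which gives the budget factor. A test of layer $i$ has level $i$ and invokes polynomially many tests of lower layers. This gives the order and the running time.

Since $|X_e|\le M$, the mean absolute error of an estimate is at most $M/\sqrt J$. Over the at most $nT$ tests of a layer, these errors total at most $\zeta=\delta/12$. Given the past, the outcome of a test is independent of the real $X_e$, and the event $e\in S^*$ is known. Hence the $X_e$ of added projects have expected sum at most $\zeta$, and those of rejected projects of $S^*$ have expected sum at least $-\zeta$. Telescoping the first sum and applying supermodularity to the second gives

$$\mathbb E\Psi_i(S^i)\le\mathbb E\Psi_i(S^{i-1})+\zeta,\qquad\mathbb E\sum_{e\in S^*\setminus S^i}\partial_e\Psi_i(S^i)\ge-\zeta. \tag{11}$$

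Put $\Delta_i=\mathbb Ef(S^i)-\mathrm{OPT}$ and $v_i=c^{i-1}\mathbb E\Phi(S^i)/H$. Summed over $S^*\setminus S^i$, the terms $\partial_ef(S^i)$ total at most $f(S^*\cup S^i)-f(S^i)\le f(S^*)-f(S^i)$. The terms $\partial_e\Phi(S^i)$ total at most $c\,\Phi(S^i)$, because $a_h(S^*)\le1$. So the second part of (11) yields

$$\Delta_i\le cv_i+\zeta. \tag{12}$$

Let $P_i=\Delta_i+v_i$ and $\kappa=2c/(1+c)\le2/3$. The first part of (11) gives $P_1\le2+\zeta$. For $i\ge2$, together with (12), it gives

$$P_i\le\Delta_{i-1}+cv_{i-1}+\zeta=\kappa P_{i-1}+\frac{1-c}{1+c}(\Delta_{i-1}-cv_{i-1})+\zeta\le\kappa P_{i-1}+2\zeta.$$

Thus $P_r\le2\kappa^{r-1}+6\zeta$. Using (12) once more,

$$\Delta_r\le\frac{cP_r+\zeta}{1+c}\le\kappa^r+3\zeta\le\delta/2.$$

Also $v_r\le P_r+1\le4$, so $\mathbb E\Phi(S^r)\le4Hc^{1-r}$. A project is withheld only if $\Phi(S^r)>M$, which has probability at most $\delta/2$. Withholding therefore adds at most $\delta/2$ to the expected damage. □

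### 4.2. A Matching Lower Bound

Fix $r\ge1$ and an integer $s\ge2$. Put $k=r+1$ and $T=k+1$. There are $k$ families of $s$ CMs each. Family $t$ has development time $T-t$, so its CMs must be started by period $t$ to be ready in period $T$. Every project costs 1, and there is a global budget of $k$.

One weapon is fielded, in period $T$. Its type $A=(A_1,\dots,A_k)$ is uniform on $\{1,\dots,s\}^k$. It causes damage 1 unless, for some $t$, CM number $A_t$ of family $t$ is operational, in which case it causes none.

Let $V_1,\dots,V_r$ be uniform on $\{1,\dots,s\}$, independent of each other and of $A$, and put $V_k=A_k$. We regard $V_t$ as a tip about $A_t$. The source of the tips falls silent for one period after a correct tip. That is, $Z_1=V_1$, and for $t\ge2$,

$$Z_t=\begin{cases}\text{blank}&\text{if }V_{t-1}=A_{t-1},\\V_t&\text{otherwise.}\end{cases}$$

The signal in period $t$ is $(A_{t-1},Z_t)$, with $A_0$ constant.

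The first correct tip is always delivered. The policy that acts on every delivered tip therefore has no damage and stays within the budget, so $\mathrm{OPT}=0$. However, the first tip is invisible in forecasts of order $r$.

**LEMMA 5.** *For $1\le i\le r$, the forecast $\Pi_t^i$ is a function of $A_1,\dots,A_{t-1}$ and the $Z_{t'}$ with $k-i+1\le t'\le t$.*

**PROOF.** Put $m=k-i+1$. By induction, $(\theta,\Pi_1^{i-1},\dots,\Pi_T^{i-1})$ is a function of $X=(A,Z_{m+1},\dots,Z_T)$. For $i=1$ this holds because $\theta$ is a function of $A$. It suffices to examine the conditional law of $X$.

Let $t\ge m$. The law of $(A_t,\dots,A_k,Z_{t+1},\dots,Z_T)$ given the history depends only on $Z_t$. The other components of $X$ are among the variables listed in the lemma.

Let $t<m$. The vector $X$ is a function of $A$ and $V_m,\dots,V_k$. The history is a function of $A_1,\dots,A_{t-1}$ and $V_1,\dots,V_t$, which are jointly independent of $(A_t,\dots,A_k,V_m,\dots,V_k)$. So the conditional law of $X$ depends only on $A_1,\dots,A_{t-1}$. □

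**THEOREM 3.** *The instance above has $r+1$ development times, a single global budget, and $\mathrm{OPT}=0$. Every policy of order $r$ with budget factor $\lambda$ has expected damage at least*

$$s^{-r}\Big(1-\frac{\lambda(r+1)}s\Big).$$

**PROOF.** The event $\mathcal E$ that $V_t=A_t$ for all $t\le r$ has probability $s^{-r}$ and is independent of $A$. On $\mathcal E$, all of $Z_2,\dots,Z_T$ are blank. By Lemma 5, the decisions through period $t$ are then functions of $A_1,\dots,A_{t-1}$ and the coins.

Let $n_t$ be the number of CMs of family $t$ started by period $t$. Given $\mathcal E$, they include number $A_t$ with probability $\mathbb E[n_t\mid\mathcal E]/s$. Since $\sum_tn_t\le\lambda k$, the weapon is neutralized with conditional probability at most $\lambda k/s$. □

The instance can also be read as a known catalog of $s^k$ weapons, of which one is fielded. Taking $s=\lfloor(4\delta)^{-1/r}\rfloor$ shows that expected damage at most $\delta$ requires $\lambda>s/(2r+2)$. Theorems 1–3 thus give the following transition.

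**COROLLARY 1.** *Fix $L$, $r\ge1$, and $\varepsilon$. Consider the instances with additive damage, budgets that carry over, at most $L$ development times, and $N\le\delta^{-2}$. Let $\lambda_r(\delta)$ be the infimum of the factors for which each such instance has a policy of order $r$ with expected damage at most $(1+\varepsilon)\mathrm{OPT}+\delta$. As $\delta\to0$,*

$$\lambda_r(\delta)=\begin{cases}\delta^{-1/r+o(1)}&\text{if }r<L,\\O(\log^3(1/\delta))&\text{if }r\ge L.\end{cases}$$

## 5. Limits on Simulation and Lookahead

Theorem 3 concerns information. It leaves open whether deep forecasts could be exploited with few samples. The next result shows that the exponent in Theorem 1 is of the right order, even for folding horizons.

**THEOREM 4.** *Let $L\ge2$, $\lambda\ge1$, and $\delta=\frac12(256\lambda L)^{-L}$. Let $s\ge(64\lambda L)^4$ be a prime. There is a family of instances with $L$ development times, $n=Ls^2$, $T=L+1$, one weapon with random damage rates, one global budget, and $\mathrm{OPT}=0$, that has the following property. If a policy accesses the law only through the simulator and has budget factor $\lambda$ and expected damage at most $\delta$ on every instance, then some run makes more than $\frac14(\sqrt s/5)^{L-1}$ calls.*

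**PROOF.** The proof is given in the appendix. □

For fixed $L$ and $\lambda$ polylogarithmic in $s$, these instances have $N=O(n)$, and the bound is $\Omega(N^{(L-1)/4})$.

Limited lookahead has a separate cost, which is present even when $L=1$.

**PROPOSITION 1.** *Let $d,I\ge1$ be integers, and put $n=I2^d$, $T=dI$, and $\delta=16^{-I}/2$. Suppose that a rolling-horizon policy has expected damage at most $2\,\mathrm{OPT}+\delta$ on all instances of this size with $W=1$, one global budget, and zero development times. Then its budget factor is at least $3dI/8$. For $2^d\ge I$ this is $\Omega(\log n\log(1/\delta))$.*

**PROOF.** Costs and the budget equal 1, and the signals are constant. There are $I$ phases of $d$ periods each. Phase $i$ has its own $2^d$ CMs, labeled by binary strings, and a string $y_i$. Put $D_i=16^{i-I}/2$. In the $m$th period of phase $i$, the undefended damage is $D_i/d$. It is eliminated by the CMs of that phase that agree with $y_i$ in the first $m$ digits, and other CMs have no effect.

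For each choice of strings, instance $i$ is the deterministic threat that ends after phase $i$. Buying CM $y_i$ shows that it has $\mathrm{OPT}\le D_i/15$. The policy's expected damage is then at most $(2/15+1/16)D_i<D_i/4$. So it protects, in expectation, at least $3d/4$ periods of phase $i$.

Average over uniform independent strings. Future digits are independent of past decisions, so a purchased CM protects at most $1+\frac12+\dots\le2$ periods in expectation. By the end of phase $i$, the policy has thus bought at least $3d/8$ of its CMs in expectation. Until then it behaves identically on instances $i$ and $I$. Summing over the phases of instance $I$ proves the claim. □

Condition (2) cannot be dropped from Theorem 1. Take $T^2$ unit-cost CMs with zero development times and a separate unit budget in each period. In the last period, field $T$ weapons of additive rate $1/T$, each neutralized only by its own CM. For each fixed choice of these $T$ CMs, $\mathrm{OPT}=0$. Averaged over a uniform choice, a rolling-horizon policy with factor $\lambda$ buys at most $\lambda$ of them before period $T$ and at most $\lambda$ in period $T$. Its expected damage is at least $1-2\lambda/T$.

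## 6. Concluding Remarks and Extensions

When funds carry over, the only reason to commit early is that development takes time. Theorem 1 turns this observation into a policy with one level of simulation per distinct development time, and Theorem 3 shows that no level can be removed. A defender that chooses among projects of different lengths thus needs an assessment of what its intelligence will reveal, in addition to an assessment of the threat.

The guarantees are worst-case bounds with sizable budget factors, and we report no computational study. Several questions remain. Theorem 1 exceeds the bound of Proposition 1 by a logarithm and a factor $L$. Theorem 4 uses uncertain damage rates, and we do not know whether it holds for a short catalog of known weapons. For strict cash flow constraints, Theorem 2 gives a logarithmic factor at order $\lceil\log_2(1/\delta)\rceil$, but we have not determined the least sufficient order for fixed $L$. Random development times and an attacker who reacts to $B$ lie outside the model.

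## Appendix

### Proof of Theorem 4

**The instances.** Put $\alpha=1/(64\lambda L)$, $\rho=\alpha/s$, and $p=1-(1-\rho)^s$, so that $\alpha/2\le p\le\alpha$. A *line* is one of the $s^2$ nonvertical lines of the plane $\mathbb F_s^2$. Each line has $s$ points, each point lies on $s$ lines, and two distinct lines share at most one point.

For $t=1,\dots,L$, family $t$ has one CM per point and development time $L+1-t$. Costs equal 1 and the budget is $2\alpha sL$. A policy with factor $\lambda$ thus starts at most $s/32$ projects.

The signal in period $t+1$ is an independent uniform line $A_t$, and the first signal is constant. Histories are the nodes of a tree of depth $L$, and each node $v$ carries a bit $b(v)$. A weapon with undefended rate 1 is fielded in period $L+1$ exactly when $b(A_1,\dots,A_L)=1$. A CM of family $t$ neutralizes it if its point lies on $A_t$, and has no effect otherwise. An instance is thus specified by $b$, and a simulator call can be answered by reading $b$ at one leaf.

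We draw $b$ at random, starting from $b(\text{root})=0$.

- If $b(v)=0$, draw a set $V_v$ containing each point independently with probability $\rho$. Put $b(vA)=1$ exactly when the line $A$ meets $V_v$.
- If $b(v)=1$, let the bits $b(vA)$ be independent, each equal to 1 with probability $p$.

Call the tree *regular* if every internal node $v$ satisfies the following. If $b(v)=0$, then $|V_v|\le2\alpha s$. If $b(v)=1$, then at least $ps^2/2$ lines have $b(vA)=1$, and each point lies on at most $2ps$ of them. By Chernoff bounds, the tree is irregular with probability at most $4s^{2L}e^{-\alpha s/6}$. This is below $p/8$, because $\alpha\ge s^{-1/4}$, $L\le s^{1/4}$, and $s\ge2^{28}$.

Our family consists of the regular trees. In each of them, a policy can start the CMs $V_v$ of the current family whenever the current node $v$ has bit 0. This respects the budget. If the leaf has bit 1, the first change from 0 to 1 on its path neutralizes the weapon. Hence $\mathrm{OPT}=0$.

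Suppose that a policy with factor $\lambda$ makes at most $Q=\frac14(\sqrt s/5)^{L-1}$ calls. Truncate it so that it obeys both limits on irregular trees as well.

**Answering calls without reading the first level.** We describe an evaluator that stores its answers. At depth 1 it reads the true bit. Each deeper node $vA$ has private *marks* on the points of $A$, each present independently with probability $\rho$.

To evaluate $vA$ for the first time, append $A$ to a list $\mathcal L_v$. Call $v$ *exposed* once $|\mathcal L_v|\ge\sqrt s$, or once two listed lines meet at a point that is marked on at least one of them. There are two rules for the answer.

- The *private rule* returns 1 if $A$ carries a mark.
- The *common rule* returns 1 if some point of $A$ is marked on the earliest listed line through that point.

If $v$ is not exposed, the rules agree, and we return their value. Otherwise we evaluate $v$, and use the private rule if its bit is 1 and the common rule if it is 0.

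For any adaptive sequence of requests at one depth, the answers have the correct joint law with the depth-1 bits. Indeed, by induction the evaluator at the preceding depth can be replaced by a table with the correct law. The answers are then those obtained by choosing the rule from $b(v)$ at the outset. The private rule gives independent bits with mean $p$. The common rule samples the membership of each point in $V_v$ when it is first needed.

We next bound the probability of exposure. Fix $v$ and all randomness except the marks of its children. Until $v$ is exposed, the run learns only which listed lines carry a mark, and that their intersection points carry none. Each listed line has at least $s/2$ other points. Given this information, any one of them is marked with probability at most

$$\frac{\rho}{1-(1-\rho)^{s/2}}\le\frac3s.$$

A new line meets each of the fewer than $\sqrt s$ listed lines at most once. It creates a marked intersection with probability at most $\sqrt s\,(3/s+\rho)\le4/\sqrt s$. By Markov's inequality, the list reaches length $\sqrt s$ with probability at most $\mathbb E|\mathcal L_v|/\sqrt s$. Therefore

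$$\Pr(v\text{ is exposed})\le\frac5{\sqrt s}\,\mathbb E|\mathcal L_v|.$$

An internal node is evaluated only if it is exposed. The expected number of evaluated nodes therefore shrinks by a factor $5/\sqrt s$ from each depth to the preceding one. So the calls of period 1 read a depth-1 bit with probability at most $Q(5/\sqrt s)^{L-1}=1/4$.

A run that is halted at the first such reading is independent of the depth-1 bits. Each of these bits equals 1 with probability $p$. Also, the uniform line $A_1$ meets the at most $s/32$ purchased points of family 1 with probability at most $1/32$. Let $\mathcal E$ be the event that the tree is regular, that $b(A_1)=1$, and that $A_1$ misses all points of family 1 purchased in period 1. Then

$$\Pr(\mathcal E)\ge p\Big(\frac34-\frac1{32}\Big)-\frac p8\ge\frac p2. \tag{13}$$

**The later periods.** Fix a tree, a first-period run, and a line $A_1$ for which $\mathcal E$ holds. Consider the auxiliary law under which each later line is uniform among the children with bit 1. Under this law the weapon is always fielded. By regularity, a given point lies on the next line with probability at most $2ps/(ps^2/2)=4/s$. The CMs of family $t$ must be started before $A_t$ is seen. Hence the weapon is neutralized with probability at most $(4/s)(s/32)=1/8$.

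Every path has real probability at least $(p/2)^{L-1}$ times its auxiliary probability. With (13), it follows that on some regular tree the expected damage is at least

$$\frac78\Big(\frac p2\Big)^L\ge\frac78(256\lambda L)^{-L}>\delta.\qquad\square$$

## References

Agarwal, A., S. Assadi, S. Khanna. 2019. Stochastic submodular cover with limited adaptivity. *Proc. 30th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1810.13351.

Alon, N., B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. 2009. The online set cover problem. *SIAM J. Comput.* **39**(2) 361–370.

Azar, Y., U. Bhaskar, L. Fleischer, D. Panigrahi. 2013. Online mixed packing and covering. *Proc. 24th ACM-SIAM Sympos. Discrete Algorithms*, 85–100.

Bernstein, E., U. Vazirani. 1997. Quantum complexity theory. *SIAM J. Comput.* **26**(5) 1411–1473.

Bertsekas, D. P., J. N. Tsitsiklis, C. Wu. 1997. Rollout algorithms for combinatorial optimization. *J. Heuristics* **3**(3) 245–262.

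Buchbinder, N., J. Naor. 2009. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* **34**(2) 270–286.

Byrka, J., A. Srinivasan. 2018. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.* **32**(1) 44–63.

Cetin, S., Y. Chen, D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chakrabarti, A., A. Wirth. 2016. Incidence geometries and the pass complexity of semi-streaming set cover. *Proc. 27th ACM-SIAM Sympos. Discrete Algorithms*, 1365–1373.

Golany, B., M. Kress, M. Penn, U. G. Rothblum. 2012. Network optimization models for resource allocation in developing military countermeasures. *Oper. Res.* **60**(1) 48–63.

Hoover, D. N., H. J. Keisler. 1984. Adapted probability distributions. *Trans. Amer. Math. Soc.* **286**(1) 159–201.

Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* **32**(2) 284–302.

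Siddig, M., Y. Song, A. Khademi. 2021. Rolling horizon policies in multistage stochastic programming. arXiv:2102.04874.

Swamy, C., D. B. Shmoys. 2012. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* **41**(4) 975–1004.

Young, N. E. 2001. Sequential and parallel algorithms for mixed packing and covering. *Proc. 42nd IEEE Sympos. Foundations Comput. Sci.*, 538–546.

Zhang, J., P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
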